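\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{0.3cm}{\bf #1}\ }

\begin{document}

\begin{frontmatter}

\title{Characterizations of the Exponential Distribution by Two-Sided Random Shifts without Analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chakraborty and Yanev characterized the exponential distribution, among densities given by a Maclaurin series, by an equation between two randomly shifted order statistics. We prove this characterization for every non-negative parent that has a monotone or Lipschitz density near the origin. In particular, it holds among all unimodal distributions on the positive half-line. For sample minima the two sample sizes may be arbitrary, and it is enough that $F(x)/x$ has a limit at the origin, where $F$ is the parent distribution function. The proofs use Laplace transform estimates in place of series expansions.
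\end{abstract}

\end{frontmatter}

\section{Introduction and main results}

Throughout, $X$ is a non-negative random variable with cdf $F$ and $P(X>0)>0$. We write $X_{j:n}$ for the $j$th smallest of $n$ independent copies of $X$. A two-sided random shift equation is a relation
\be\label{shift}
X_{j_1:n_1}+c_1\xi_1\eqd X_{j_2:n_2}+c_2\xi_2,\qquad c_1,c_2>0,
\ee
whose shifts $\xi_1$ and $\xi_2$ are independent of the sample. Characterizations by equations with exponential shifts, on one or both sides, can be found in \cite{WA04} and \cite{CLS12}.

The problem changes when the shifts have the unknown distribution $F$. Arnold and Villase\~nor \cite{AV13} treated a one-sided equation of this kind by expanding the density $f$ in a Maclaurin series. Their method was applied to maxima in \cite{CY13} and \cite{YC16}, to arbitrary ranks in \cite{MO16}, and recently to non-adjacent order statistics in \cite{ADMO26}. The two-sided case is due to Chakraborty and Yanev \cite{CY17}. With $X'$ a copy of $X$ independent of the sample, they showed that for fixed $1\le k\le n-1$ the equation
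\be\label{main}
X_{n-k:n-1}+\frac1n\,X'\eqd X_{n-k:n}+\frac1k\,X'
\ee
forces $X$ to be exponential. They assume that $f(0)>0$ and that $f$ is analytic, in the sense (used in their proof) that it is the sum of its Maclaurin series on $x>0$. We know of no weaker hypothesis for (\ref{main}) in the literature when $n\ge3$.

Our first theorem requires no differentiability of $f$. Its conditions concern only an arbitrarily small interval next to the origin.

\head{Theorem 1} Fix integers $1\le k\le n-1$, and assume one of the following.
\begin{itemize}
\item[(a)] On some interval $(0,\delta)$, $F$ has a density $f$ such that $f(x)+Lx$ is monotone for some real $L$.
\item[(b)] For each $\lambda>0$, the difference $F(x)-(1-e^{-\lambda x})$ is non-negative or non-positive throughout some interval $(0,\delta_\lambda)$.
\end{itemize}
Then (\ref{main}) holds if and only if $X$ is exponential.

\vspace{0.3cm}
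Condition (a) holds if $f$ is monotone or Lipschitz near the origin, so it covers the case treated in \cite{CY17}. It allows $f$ to have a dense set of jumps. Condition (b) does not require a density at all.

\head{Corollary 1} Fix $1\le k\le n-1$. If $F$ is unimodal, or new better than used (NBU), or new worse than used (NWU), then (\ref{main}) holds if and only if $X$ is exponential.

\vspace{0.3cm}
For $k=n-1$, equation (\ref{main}) compares two sample minima. In this case a weaker condition suffices, and the sample sizes need not be consecutive.

\head{Theorem 2} Fix integers $1\le k\le n-1$, and assume that $\lim_{x\downarrow0}F(x)/x$ exists in $[0,\infty]$. Then
\be\label{minima}
X_{1:k}+\frac1n\,X'\eqd X_{1:n}+\frac1k\,X'
\ee
holds if and only if $X$ is exponential.

\head{Corollary 2} If (\ref{minima}) holds for two pairs $k<n$ and $k'<n'$ with $\log(n/k)/\log(n'/k')$ irrational, then $X$ is exponential. No regularity condition is needed.

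\vspace{0.3cm}
For $k=1$, equation (\ref{minima}) reduces to $nX_{1:n}\eqd X$. Theorem 2 is then the theorem of Gupta \cite{G73}, and Corollary 2 with $k=k'=1$ is the classical result of Sethuraman and Arnold (see \cite{GK78}). That equation has the well-known solutions
\[
1-F(x)=\exp\{-x[1+\eps\sin(2\pi\log_n x)]\},\qquad \eps>0\ \mbox{small}.
\]
Hence the hypothesis of Theorem 2 cannot be omitted when $k=1$, nor that of Theorem 1 when $n=2$. We do not know whether the hypotheses can be omitted in the remaining cases.

Section 2 contains five lemmas. The theorems and corollaries are derived from them in Section 3.

\section{Preliminaries}

We denote by $\hat v(z)=\int_0^\infty e^{-zx}v(x)\,\dd x$ the Laplace transform, always with $\sigma=\mathrm{Re}\,z>0$, and by $*$ the convolution on $[0,\infty)$. The positive constants $c$ and $C$ may change from line to line. Put
\[
\rho=n/k,\qquad E(x)=1-e^{-x},\qquad u=F-E,\qquad \psi(z)=z^2\hat F(z)=z\,\mathsf{E}e^{-zX}.
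\]
Let $j=n-k$ in the case of (\ref{main}) and $j=1$ in the case of (\ref{minima}), and define
\[
a(p)=\int_0^p y^{j-1}(1-y)^{k-1}\dd y,\qquad b(p)=\int_0^p y^{j-1}(1-y)^{n-j}\dd y .
\]
In both equations the two order statistics have cdfs $a(F)/a(1)$ and $b(F)/b(1)$, and $b(1)/a(1)=k/n$. Let $A$ and $B$ be the Laplace transforms of $a(F)$ and $b(F)$. Either equation is then equivalent to
\be\label{laplace}
A(z)\psi(z/n)=B(z)\psi(z/k),
\ee
and also, with $F_m(x)=F(mx)/m$, to
\be\label{conv}
a(F)*F_n=b(F)*F_k .
\ee
By the R\'enyi representation, an exponential parent satisfies (\ref{main}) and (\ref{minima}). Indeed, both sides are distributed as $\sum_{l=k}^nX_l/l$ in the first case and as $X_k/k+X_n/n$ in the second, where the $X_l$ are independent copies of $X$. We write $A_0$, $B_0$, $\psi_0$, and so on, for the quantities that correspond to $F=E$. In particular, $\psi_0(z)=z/(z+1)$.

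With $\theta=1-B/A$, equation (\ref{laplace}) gives for real $s>0$
\be\label{recur}
\psi(s)=(1-\theta(ns))\,\psi(\rho s),\qquad 0\le\theta<1 .
\ee
The first lemma describes an arbitrary solution near the origin.

\head{Lemma 1} Let (\ref{main}) or (\ref{minima}) hold. Then $F(x)\le Cx$ for $x\ge0$, and for $s\ge1$
\[
A(s)\ge cs^{-j-1},\qquad \theta(s)\le C/s,\qquad \psi(s)=\Pi(s)+O(1/s),
\]
where $\Pi$ is positive and continuous and $\Pi(\rho s)=\Pi(s)$. If $F(x)/x\to\lambda\in[0,\infty]$ as $x\downarrow0$, then $0<\lambda<\infty$ and $\Pi\equiv\lambda$.

{\bf Proof.} Let $p=F(0)<1$. Comparing the atoms at zero of the two sides gives $p\,a(p)/a(1)=p\,b(p)/b(1)$. Since $b'/a'$ is strictly decreasing, so is $b/a$, and hence $p=0$.

By (\ref{recur}), $\psi(\rho s)\ge\psi(s)$, so $\psi\ge c$ on $[1,\infty)$. A $j$th order statistic does not exceed the sum of the first $j$ observations. Therefore $sA(s)/a(1)\ge(\psi(s)/s)^j$, which is the bound on $A$.

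Next, $0\le a(p)-b(p)\le np\,a(p)\le np^{j+1}$ on $[0,1]$. Thus $\theta(s)\le nF(\eps)+Cs^je^{-\eps s}$ for every $\eps>0$, and $\theta(s)\to0$. By (\ref{recur}), $\psi(s)=O(s^\eps)$ for every $\eps>0$. The inequality
\be\label{markov}
F(x)\le e\,x\,\psi(1/x)
\ee
now gives $F(x)=O(x^{1-\eps})$, and so $\theta(s)=O(s^{-1+(j+1)\eps})$. Taking $\eps=1/(2j+2)$ and iterating (\ref{recur}), we see that $\psi$ is bounded. Then (\ref{markov}) gives $F(x)\le Cx$, and in turn $\theta(s)\le C/s$.

Consequently $0\le\psi(\rho s)-\psi(s)\le C/s$, and $\Pi(s)=\lim_l\psi(\rho^ls)$ has the stated properties. If $F(x)/x\to\lambda$, then $\lambda\le C$, and $\psi(s)=\int_0^\infty sF(y/s)e^{-y}\dd y\to\lambda$ by dominated convergence. \qed

\head{Lemma 2} If (\ref{main}) holds and $F=E$ on $[0,x_1)$ for some $x_1>0$, then $F=E$.

{\bf Proof.} Subtracting (\ref{conv}) for $E$ from (\ref{conv}) for $F$ gives $a(E)*(F_n-E_n)=0$ on $[0,x_1/k)$. Since $a(E)>0$ on $(0,\infty)$, Titchmarsh's convolution theorem and right continuity give $F_n=E_n$ on that interval. Thus $F=E$ on $[0,\rho x_1)$, and we may repeat the argument. \qed

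\vspace{0.3cm}
The next lemma replaces the computation of the Maclaurin coefficients. It shows that $F$ and $E$ have contact of infinite order, although $f$ need not be continuous.

\head{Lemma 3} Let (\ref{main}) hold with $d:=j-1=n-k-1\ge1$. Suppose that on $[0,\delta]$ the cdf $F$ has a right-continuous density $f$ with $f(0)=1$, whose total variation on $[0,x]$ is $O(x)$. Then $u(x)=O(x^\tau)$ as $x\downarrow0$, for every $\tau$.

{\bf Proof.} Multiply $u$ by a smooth function that equals $1$ near $0$ and vanishes beyond $\delta/2$. In this proof $u$ denotes the product, $g=u'$, and $A,B,\psi$ are formed with $F=E+u$. The fourth distributional derivative of $a(F)*F_n-b(F)*F_k$ is a finite measure, and by (\ref{conv}) it vanishes near $0$. Hence
\be\label{cut}
z^2A(z)\psi(z/n)-z^2B(z)\psi(z/k)=O(e^{-c\sigma}).
\ee
Define
\[
U_i(z)=z^2\,\widehat{x^iu}(z)=(-1)^iz^2\hat u^{(i)}(z),\qquad \Delta(z)=U_0(z/k)-U_0(z/n).
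\]
Since $U_0(z)=\int e^{-zx}\dd g(x)$, the function $U_0$ is bounded, and
\be\label{ind}
|U_0(z)|\le C\sigma^{-\tau},\qquad \sigma>0,
\ee
holds with $\tau=1$. Laplace inversion on the line $\sigma=1/x$ shows that (\ref{ind}) implies $|u(x)|\le Cx^{\tau+1}$. It is therefore enough to pass from $\tau\ge1$ to $\tau+1$ in (\ref{ind}).

Assume (\ref{ind}). The constants below may depend on $\tau$, and we take $\sigma\ge1$. For any fixed $0<\gamma\le1/2$, Cauchy's estimate gives
\be\label{cauchy}
|U_i(z)|\le C\sigma^{-i}\max_{|w-z|\le\gamma\sigma}|U_0(w)|\le C\sigma^{-i-\tau}.
\ee

(i) {\it Reduction of the equation.} Let $Q$ be a polynomial with $Q'(p)=p^i+O(p^{i+1})$, where $i\ge1$. We claim that
\be\label{Q}
z^2\int_0^\infty e^{-zx}[Q(F)-Q(E)]\,\dd x=U_i(z)+O(\sigma^{-i-\tau-1}).
\ee
Write $Q(F)-Q(E)=Q'(E)u+u^2q$, where $q$ is a polynomial in $E$ and $u$ with no terms of degree below $i-1$. We have $Q'(E)=\sum_l c_le^{-lx}=x^i+O(x^{i+1})$, a finite sum over $l\ge0$. The transform of $Q'(E)u$ is $\sum_lc_l\hat u(z+l)$. By Taylor's formula and (\ref{cauchy}), it equals $(-1)^i\hat u^{(i)}(z)+O(|z|^{-2}\sigma^{-i-\tau-1})$.

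For the second term, let $\|v\|_x$ be the supremum of $|v|$ plus the total variation of $v$ on $[0,x]$, where $x\le\delta$. This norm is submultiplicative, so $\|q\|_x=O(x^{i-1})$ and $\|q'\|_x=O(x^{i-2})$. Also
\[
\int_0^xg^2\,\dd y=u(x)g(x)-\int_{(0,x]}u\,\dd g=O(x^{\tau+2}),
\]
which gives $\|ug\|_x=O(x^{\tau+2})$ and $\|u^2\|_x=O(x^{\tau+3})$. Thus $(u^2q)'=2ugq+u^2q'$ has variation $O(x^{i+\tau+1})$ on $[0,x]$. This proves (\ref{Q}).

Put $\mathcal A=z^2A$ and $\mathcal D=z^2(A-B)$. Subtracting the exact identity for $E$ from (\ref{cut}), we obtain
\begin{multline*}
(\mathcal D-\mathcal D_0)\,\psi(z/k)+\mathcal D_0\,U_0(z/k)\\
=\mathcal A\,\Delta+(\mathcal A-\mathcal A_0)[\psi_0(z/k)-\psi_0(z/n)]+O(e^{-c\sigma}).
\end{multline*}
Here $\psi(z/k)=1+O(1/\sigma)$, the square bracket is $O(1/|z|)$, and
\[
\mathcal A_0=\frac{d!\,z}{(z+k)\cdots(z+n-1)}=\frac{d!}{z^{d}}+O(|z|^{-j}),\qquad
\mathcal D_0=\frac{j\mathcal A_0}{z+n}=O(|z|^{-j}).
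\]
Apply (\ref{Q}) with $Q=a$, $i=d$ and with $Q=a-b$, $i=j$. Since $|\Delta|\le C\sigma^{-\tau}\le C/\sigma$, the result is
\be\label{reduced}
\big|U_j-(d!\,z^{-d}+U_d)\Delta\big|\le \frac{C|U_d|}{|z|}+C(\sigma^{-j}+|z|^{-d})\sigma^{-\tau-1}.
\ee

(ii) {\it The region where $\Lambda(z):=|z|^d\sigma^{-j}$ is bounded.} We have $\Lambda(tz)=\Lambda(z)/t$ for $t>0$, and $n\ge3$. Choose $\gamma$ so small that on the disc $\Gamma(z)=\{w:|w-nz|\le\gamma n\sigma\}$ we have $\mathrm{Re}\,w\ge\sigma$ and $\Lambda(w)\le\Lambda(z)/2$. Use (\ref{reduced}) at the point $nz$ and multiply by $|z|^d$. By (\ref{cauchy}) and $|\Delta|\le C/\sigma$,
\[
|U_0(z)-U_0(\rho z)|\le C\Lambda(z)\max_{\Gamma(z)}|U_0|+C(1+\Lambda(z))\sigma^{-\tau-1}.
\]
Fix $s\ge1$, and let $\mu(R)<\infty$ be the supremum of $|U_0|$ over $\{\sigma\ge s,\ \Lambda\le R\}$. Summing over the points $z,\rho z,\rho^2z,\ldots$ gives
\[
\mu(R)\le CR\,\mu(R/2)+C(1+R)s^{-\tau-1},
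\]
with $C$ independent of $R$ and $s$. For $CR\le1/2$ the first term on the right is absorbed by the left side. Any other $R$ is reached by finitely many doublings. Hence $\mu(R)\le C_Rs^{-\tau-1}$ for each $R$. By (\ref{cauchy}), with a new constant $C_R$,
\be\label{low}
|U_i(z)|\le C_R\,\sigma^{-i-\tau-1}\qquad(0\le i\le j,\ \sigma\ge2,\ \Lambda(z)\le R).
\ee

(iii) {\it The whole half-plane.} Where $\Lambda>R$, we have $|z|^{-d}<\sigma^{-j}/R$ and $|z|>R^{1/d}\sigma$. Given $\eps>0$, take $R$ large, use (\ref{reduced}) where $\Lambda>R$, and use (\ref{low}) elsewhere. We get
\be\label{high}
|U_j|\le\eps\sigma^{-j}|\Delta|+(|\Delta|+\sigma^{-1})|U_d|+C_\eps\sigma^{-j-\tau-1},\qquad\sigma\ge2 .
\ee
Also, because $|z|$ increases along horizontal half-lines,
\be\label{horiz}
|U_i(\sigma+\ii t)|\le\int_\sigma^\infty|U_{i+1}(y+\ii t)|\,\dd y .
\ee
We claim that, if $s$ is large enough,
\be\label{claim}
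|U_d(z)|<s\,\sigma^{-j-\tau}\qquad\mbox{for all }z\mbox{ with }\sigma\ge s .
\ee
Let $s\ge2$ exceed the constant in (\ref{low}) for $R=1$. The set where (\ref{claim}) fails is closed and lies in $\{\Lambda>1\}$. So it misses the real axis and meets each horizontal strip in a compact set. If it is not empty, it contains a point with the least value $Y>0$ of $|\mathrm{Im}\,z|$.

On the half-strip $\sigma\ge s$, $|\mathrm{Im}\,z|\le Y$, continuity gives $|U_d|\le s\sigma^{-j-\tau}$, and then (\ref{horiz}) gives $|U_0|\le s\sigma^{-\tau-1}$. It follows that on this half-strip
\[
|\Delta|\le Ks\,\sigma^{-\tau-1},
\]
with $K$ independent of $s$, $Y$ and $\eps$. Indeed, for $\sigma\ge ns$ the points $z/k$ and $z/n$ belong to the half-strip, and for $\sigma\le ns$ we use (\ref{ind}).

Fix $|t|\le Y$ and put $\varphi(\sigma)=\int_\sigma^\infty|U_j(y+\ii t)|\,\dd y$. By (\ref{high}) and (\ref{horiz}),
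\[
-\varphi'\le(K\eps s+C_\eps)\sigma^{-j-\tau-1}+(Ks\sigma^{-2}+\sigma^{-1})\varphi,\qquad \sigma\ge s.
\]
Multiply by $\sigma e^{-Ks/\sigma}$ and integrate up to infinity, where $\sigma\varphi(\sigma)\to0$ by (\ref{cauchy}). This yields
\[
|U_d(\sigma+\ii t)|\le\varphi(\sigma)\le e^K(K\eps s+C_\eps)\sigma^{-j-\tau}.
\]
For $\eps=1/(4Ke^K)$ and $s\ge4e^KC_\eps$ the right side is at most $\frac12s\sigma^{-j-\tau}$, contrary to the choice of $Y$. Thus (\ref{claim}) holds. By (\ref{horiz}), $|U_0|\le s\sigma^{-\tau-1}$ for $\sigma\ge s$. Since $U_0$ is bounded, (\ref{ind}) holds with $\tau+1$. \qed

\vspace{0.3cm}
Without analyticity, contact of infinite order does not by itself give $u=0$. The following lemma supplies this step. It is in the spirit of the theorem of Kato and McLeod \cite{KM71} that a pantograph equation with delay has no rapidly decaying non-zero solution. We write $Ig(x)=\int_0^xg(y)\,\dd y$.

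\head{Lemma 4} Let $d\ge1$ and $1\le k<n$ be integers. Let $g$ be bounded and measurable on $(0,\delta]$, with $g(x)=O(x^\tau)$ for every $\tau$. Put
\[
h(x)=d!\,x^{-d}I^dg(x),\qquad r(x)=h(nx)-h(kx)+xg(x),
\]
and let $M(x)$ and $N(x)$ be the suprema of $|g|$ and $|h|$ on $(0,x]$. If, for some constant $C_*$,
\be\label{rbound}
|r(x)|\le C_*\big[IM(x)+x^2M(x)+xN(nx)\big],\qquad 0<x\le\delta/n,
\ee
then $g=0$ almost everywhere near $0$.

{\bf Proof.} Take $\tau\ge1$ and $\delta_1\le\delta/n$ such that $\eta:=C_*(1/\tau+\delta_1)\le1/2$. The numbers
\[
W=\sup_{(0,\delta]}x^{-\tau}|h(x)|,\qquad W'=\sup_{(0,\delta_1]}x^{1-\tau}|g(x)|
\]
are finite. By (\ref{rbound}), $|r(x)|\le\eta(W'+Wn^\tau)x^\tau$ on $(0,\delta_1]$. The definition of $r$ then gives $W'\le2Wn^\tau+\eta(W'+Wn^\tau)$. Hence
\be\label{gr}
xM(x)\le5W(nx)^\tau,\qquad |r(x)|\le6\eta W(nx)^\tau,\qquad x\le\delta_1 .
\ee
We shall find $\delta_1$ such that, for all large $\tau$,
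\be\label{half}
|h(x_0)|\le\tfrac12Wx_0^\tau,\qquad 0<x_0\le\delta_1 .
\ee
This implies $W\le N(\delta)\delta_1^{-\tau}$. Letting $\tau\to\infty$ then gives $h=0$ on $(0,\delta_1)$, which proves the lemma.

Let $D=x\,\dd/\dd x$. The identity $(D+i)(x^{-i}I^ig)=x^{1-i}I^{i-1}g$ shows that, almost everywhere,
\[
g=P(D)h,\qquad |D^dh|\le C M,\qquad\mbox{where }P(D)=(D+1)\cdots(D+d)/d!
\]
and $C$ depends only on $d$. Let $\chi(y)$ be a polynomial times $\exp\{1/(y(1+y))\}$ on $(-1,0)$, and zero elsewhere. We choose the polynomial so that $\int\chi=1$ and $\int y^i\chi=0$ for $1\le i<d$. This is the standard Gevrey bump function, and $\|\chi^{(i)}\|_{L^1}\le C^{i+1}(i!)^2$. So the numbers $K_i=1+\|\chi^{(di)}\|_{L^1}$ satisfy $\log K_i=O(i\log i)$ as $i\to\infty$.

For $\ell>0$ define
\[
\chi_0(y)=\ell^{-1}\chi(y/\ell),\qquad\chi_{i+1}=P(-\dd/\dd y)(e^y\chi_i).
\]
As $\ell\to0$, we have $\ell^{di}\|\chi_i\|_{L^1}\to(d!)^{-i}\|\chi^{(di)}\|_{L^1}$. Hence for each $m$ there is $\ell_m>0$ such that $\|\chi_i\|_{L^1}\le K_i\ell^{-di}$ whenever $i\le m$ and $\ell\le\ell_m$. For such $i$ and $\ell$, and for $x\le\delta_1$, the averages
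\[
H_i(x)=\int h(xe^y)\chi_i(y)\,\dd y,\qquad R_i(x)=\int r(xe^y)\chi_i(y)\,\dd y
\]
satisfy
\be\label{HR}
|H_i(x)|\le K_i\ell^{-di}Wx^\tau,\qquad |R_i(x)|\le6\eta K_i\ell^{-di}W(nx)^\tau .
\ee
Integration by parts gives $R_i(x)=H_i(nx)-H_i(kx)+xH_{i+1}(x)$. Define
\[
\mathcal SG(x)=\sum_{l\ge0}G(\rho^{-l}x/n),\qquad\mathcal TG=-\mathcal S(xG).
\]
Since $H_i(0+)=0$, telescoping gives $H_i=\mathcal SR_i+\mathcal TH_{i+1}$. Therefore
\be\label{iter}
H_0=\mathcal T^mH_m+\sum_{i<m}\mathcal T^i\mathcal SR_i .
\ee
Note that $\sum_l\rho^{-l}\le n$. So a bound $|G|\le x^s$ with $s\ge1$ implies $|\mathcal SG|\le n^{1-s}x^s$ and $|\mathcal TG|\le n^{-s}x^{s+1}$.

Now fix $x_0\le\delta_1$ and $0<\kappa\le1$, and define $\ell$ by $\ell^d=\kappa x_0n^{-\tau}$. If $\delta_1\le\ell_m^d$, then (\ref{HR}) and (\ref{iter}) give
\[
|H_0(x_0)|\le\Big[K_m\kappa^{-m}n^{-m(m-1)/2}+6n\eta\sum_{i<m}K_i\kappa^{-i}\Big]Wx_0^\tau .
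\]
By Taylor's formula, the moment conditions on $\chi$, and (\ref{gr}),
\[
|h(x_0)-H_0(x_0)|\le C\ell^dM(x_0)\le5C\kappa\,Wx_0^\tau,
\]
where $C$ depends only on $d$. First choose $\kappa$ with $5C\kappa\le1/6$. Next choose $m$ so that the first term in the square bracket is at most $1/6$. This is possible because $\log K_m=O(m\log m)$. Finally, take $\delta_1\le\ell_m^d$ so small that the second term is at most $1/6$ for all large $\tau$. This proves (\ref{half}). \qed

\vspace{0.3cm}
The last lemma is a weighted form of Esseen's smoothing inequality.

\head{Lemma 5} If $|u(x)|\le C_0x$ for $x\ge0$, then for all $\sigma,Y>0$
\[
\sup_{x\ge0}e^{-\sigma x}|u(x)|\le\frac1\pi\int_{-Y}^Y|\hat u(\sigma+\ii t)|\,\dd t+\frac{24(1+C_0)}{\pi Y}.
\]

{\bf Proof.} Let $G$ be integrable and $G=G_1-G_2$, where $G_1$ and $G_2$ are bounded, non-decreasing, and have the same limits at $\pm\infty$. If $G_2$ has Lipschitz constant $m$, Esseen's inequality (\cite{F71}, Section XVI.3) states that
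\[
\sup|G|\le\frac1\pi\int_{-Y}^Y\Big|\int e^{-\ii tx}G(x)\,\dd x\Big|\,\dd t+\frac{24m}{\pi Y}.
\]
Take $G(x)=e^{-\sigma x}u(x)$ and $G_2(x)=\int_0^x(1+C_0\sigma y)e^{-\sigma y}\dd y$, both zero for $x<0$. Then $m\le1+C_0$. The function $G+G_2$ is non-decreasing, because $\dd G=e^{-\sigma x}\dd F-e^{-\sigma x}(e^{-x}+\sigma u)\,\dd x$. \qed

\section{Proofs of the Theorems}

We have already seen that an exponential parent satisfies both equations, so only the converse statements remain. We begin with Theorem 2, which is used in the proof of Theorem 1.

\head{Proof of Theorem 2.} By Lemma 1 we may rescale $X$ so that $F(x)/x\to1$. Then $|u(x)|\le Cx$, and $u(x)=o(x)$ at the origin.

If $k=1$, cancelling a Laplace transform gives $nX_{1:n}\eqd X$. Hence $1-F(x)=(1-F(x/n^l))^{n^l}\to e^{-x}$ as $l\to\infty$. From now on $2\le k<n$.

For $m\in\{1,k,n\}$ put
\[
v_m(x)=\int_{E(x)}^{F(x)}(1-y)^{m-1}\dd y,\qquad\zeta_m(z)=z(z+m)\hat v_m(z),
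\]
and write $\zeta=\zeta_1=z(z+1)\hat u$. Then $\psi=\psi_0(1+\zeta)$, $A=A_0(1+\zeta_k)$ and $B=B_0(1+\zeta_n)$. Equation (\ref{laplace}) becomes
\[
(1+\zeta(z))(1+\zeta_k(nz))=(1+\zeta(\rho z))(1+\zeta_n(nz)).
\]
Consequently, if $|\zeta(\rho z)|\le1/25$ and $|\zeta_k(nz)|\le1/25$, then
\be\label{step}
|\zeta(z)-\zeta(\rho z)|\le1.1\,|\zeta_n(nz)-\zeta_k(nz)| .
\ee

(i) {\it A first rate of decay.} Suppose that $|u(x)|\le Cx^\nu$ for some $\nu\ge1$. Since $|v_m-u|\le Cx|u|$, we have for $\sigma\ge1$
\be\label{omega}
|\zeta_m(z)-\zeta(z)|\le C\omega(z),\qquad\omega(z):=|z|^2\sigma^{-2-\nu}.
\ee
Note that $\omega(tz)=t^{-\nu}\omega(z)$. Let $\Omega=\{\sigma\ge1,\ \omega\le\eps\}$, where $\eps>0$ is a small constant.

Suppose that $z\in\Omega$ and that $|\zeta(tz)|\le1/50$ for all $t\ge\rho$. By (\ref{omega}), inequality (\ref{step}) applies at each of the points $z,\rho z,\rho^2z,\ldots$\,. Also $\zeta(tz)\to0$ as $t\to\infty$, because $u=o(x)$. Summing, we obtain $|\zeta(z)|\le C\omega(z)\le1/50$. The supposition holds far out on every ray, so descending along rays gives
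\[
|\zeta|\le C\omega\quad\mbox{on }\Omega .
\]
For $\nu=1$ this yields $|\hat u(\sigma+\ii t)|\le C\sigma^{-3}$ for $|t|\le c\sigma^{3/2}$ and large $\sigma$. Lemma 5 with $Y=c\sigma^{3/2}$ and $x=1/\sigma$ gives $|u(x)|\le Cx^{3/2}$. We may therefore take $\nu=3/2$. It follows that $\zeta(z)=O(\sigma^{-3/2})$ as $\sigma\to\infty$ in each fixed sector $|z|\le T\sigma$.

(ii) {\it A quadratic estimate.} Suppose that $u\not\equiv0$. By (i), the function
\[
V(s)=\sup_{\sigma\ge s}\sigma^4\,\widehat{u^2}(n\sigma),\qquad s\ge1,
\]
is finite. It is also positive and non-increasing. Since $|v_m-e^{-(m-1)x}u|\le Cu^2$,
\[
\zeta_m(z)=\frac{z}{z+m-1}\,\zeta(z+m-1)+O\big(|z|^2\,\widehat{u^2}(\sigma)\big),\qquad\sigma\ge1 .
\]
Fix $T\ge1$ and let
\[
\Sigma_s=\{z:\sigma\ge s,\ |z|\le T\sigma\},\qquad Z(s)=\sup_{\Sigma_s}(\sigma/s)^{3/2}|\zeta(z)|.
\]
By (i), $Z(s)$ is finite and tends to $0$ as $s\to\infty$. The constants below do not depend on $T$ or $s$. For $z\in\Sigma_s$, the points $\rho z$ and $nz+m-1$ lie in $\Sigma_{\rho s}$, and
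\[
|\zeta_m(nz)|\le|\zeta(nz+m-1)|+CT^2\sigma^{-2}V(s).
\]
Suppose that $T^2s^{-2}V(s)\le\eps$, for a small constant $\eps$, and that $Z(\rho s)\le1/50$. Then (\ref{step}) applies on $\Sigma_s$ and gives
\[
Z(s)\le\frac{k^{3/2}+2.2}{n^{3/2}}\,Z(s)+CT^2s^{-2}V(s).
\]
The fraction is less than $1$, because $n^{3/2}-k^{3/2}\ge3^{3/2}-2^{3/2}>2.3$. Hence
\be\label{Z}
Z(s)\le CT^2s^{-2}V(s)\le1/50 .
\ee
By downward induction through the points $\rho^ls$, inequality (\ref{Z}) holds whenever $T^2s^{-2}V(s)\le\eps$.

Given $z=s+\ii t$, take $T=|z|/s$. For large $s$ we find that
\[
|\hat u(s+\ii t)|\le Cs^{-4}V(s)\qquad\mbox{for }|t|\le Y:=\tfrac12s^2\sqrt{\eps/V(s)} .
\]
Lemma 5 gives $|u(x)|\le Cs^{-2}\sqrt{V(s)}\,e^{sx}$ for all $x$. As $n\ge3$, this implies $s^4\,\widehat{u^2}(ns)\le CV(s)/s$. Therefore $V(s)\le CV(s)/s$ for all large $s$, which is impossible. Thus $F=E$. \qed

\head{Proof of Theorem 1 under (a).} By Lemma 1, $F(0)=0$. The limit $f(0+)$ exists in $[0,\infty]$ and equals $\lim F(x)/x$. If $k=n-1$, Theorem 2 applies. So let $d=n-k-1\ge1$.

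By Lemma 1 we may rescale so that $f(0+)=1$. We take $f$ right-continuous with $f(0)=1$, and shrink $\delta$ so that (a) holds on $[0,\delta]$. The function $w(x)=f(x)+Lx-1$ has constant sign, and $|w|$ is non-decreasing. Since $\psi(s)=1+O(1/s)$,
\[
|w(1/s)|\,(e^{-1}-e^{-s\delta})\le\Big|s\int_0^\delta e^{-sx}w(x)\,\dd x\Big|=O(1/s).
\]
Thus $w(x)=O(x)$, and $f$ has variation $O(x)$ on $[0,x]$. By Lemma 3, $u(x)=O(x^\tau)$ for every $\tau$.

The derivative $g=u'$ is the sum of a monotone function and a Lipschitz function. Comparing $g(x)$ with its averages over $[x-y,x]$ and $[x,x+y]$ gives
\[
|g(x)|\le\frac2y\max_{[0,2x]}|u|+Cy,\qquad0<y\le x\le\delta/2 .
\]
Taking $y=x^\tau$, we get $g(x)=O(x^\tau)$ for every $\tau\ge1$.

It remains to verify (\ref{rbound}). Put $\alpha=a'(F)f$, $\beta=b'(F)f$, $f_m(x)=f(mx)$ and $g_m(x)=g(mx)$. Differentiating (\ref{conv}) three times gives
\[
\alpha-\beta=\beta*\dd f_k-\alpha*\dd f_n\qquad\mbox{on }(0,\delta/n),
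\]
where the Stieltjes measures have no mass at $0$. The identity holds at every point, since both sides are right-continuous. Subtract the same identity for $E$, and write $\bar\alpha=\alpha-\alpha_0$ and $\bar\beta=\beta-\beta_0$. Then
\be\label{diff}
\bar\alpha-\bar\beta=\bar\beta*\dd f_k-\bar\alpha*\dd f_n+\beta_0*\dd g_k-\alpha_0*\dd g_n .
\ee
We estimate the terms in the notation of Lemma 4.

For a polynomial $Q$ we have $Q(F)f-Q(E)E'=Q(F)g+[Q(F)-Q(E)]E'$. Moreover $F=x+O(x^2)$ and $|u|\le IM\le xM$. Hence
\[
|\bar\alpha|+|\bar\beta|\le Cx^dM,\qquad\bar\alpha-\bar\beta=x^{d+1}g+O(x^{d+2}M+x^dIM).
\]
The measure $|\dd f_m|$ gives mass at most $Cy$ to $(0,y]$, and $M(x-y)$ is non-increasing in $y$. So the first two terms on the right of (\ref{diff}) are $O(x^dIM(x))$.

Finally, $x^d*\dd g_m=d!\,I^dg_m=x^dh(mx)$. Taylor's formula gives $\alpha_0=x^d+\alpha_0^{(d+1)}*x^d/d!$, and likewise for $\beta_0$. The last two terms of (\ref{diff}) therefore add up to
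\[
x^d[h(kx)-h(nx)]+O(x^{d+1}N(nx)).
\]
Dividing (\ref{diff}) by $x^d$ gives (\ref{rbound}), after decreasing $\delta$. By Lemma 4, $F=E$ near the origin, and by Lemma 2, $F=E$ everywhere. \qed

\head{Proof of Theorem 1 under (b).} The use of a non-crossing condition is related to the method of \cite{KKM84}. Condition (b) excludes any $\lambda$ strictly between the lower and upper limits of $F(x)/x$ at the origin. So the limit exists, and by Lemma 1 we may take it to be $1$.

Suppose that $u\not\equiv0$, and put $J(s)=\widehat{|u|}(s)$. By Lemma 2 and right continuity, $e^{\eps s}J(s)\to\infty$ for every $\eps>0$. Since $u$ has constant sign near $0$, it follows that $|\hat u(s)|\ge J(s)/2$ for large $s$.

We have $|a(F)-a(E)|\le Cx^{j-1}|u|$ and $|(a-b)(F)-(a-b)(E)|\le Cx^j|u|$. Also $x^ie^{-nsx}\le Cs^{-i}e^{-sx}$ for $0\le i\le j$. Insert these bounds and those of Lemma 1 into
\[
\theta-\theta_0=\frac{(A-B)-(A_0-B_0)-\theta_0(A-A_0)}{A}.
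\]
We obtain $|\theta(ns)-\theta_0(ns)|\le CsJ(s)$. By (\ref{recur}), $\psi(s)=\prod_{l\ge0}(1-\theta(n\rho^ls))$, and similarly for $\psi_0$. Let $Z(s)=\sup_{t\ge s}t^2J(t)$, which is finite and positive. For large $s$,
\[
\tfrac12s^2J(s)\le|\psi(s)-\psi_0(s)|\le C\sum_{l\ge0}\rho^ls\,J(\rho^ls)\le CZ(s)/s .
\]
Hence $Z(s)\le CZ(s)/s$ for all large $s$, a contradiction. \qed

\head{Proof of Corollary 1.} A unimodal $F$ is convex or concave on some $(0,\delta)$, so (a) holds with $L=0$.

Let $H=-\log(1-F)$. If $F$ is NBU, then $H$ is superadditive, so $H(x)\ge\lfloor x/y\rfloor H(y)$. Thus $H(y)/y$ tends to its infimum $\lambda_0$ as $y\downarrow0$. If $F$ is NWU, then $H(x)\le\lceil x/y\rceil H(y)$, and $H(y)/y$ tends to its supremum $\lambda_0$. In both cases $H(x)-\lambda x$ has constant sign near $0$ for every $\lambda>0$, whether or not $\lambda=\lambda_0$. So (b) holds. \qed

\head{Proof of Corollary 2.} Let $\Pi$ be the function of Lemma 1 for the pair $(k,n)$, and put $\rho'=n'/k'$. Lemma 1 for the second pair gives $\psi(\rho's)-\psi(s)\to0$. Hence $\Pi(\rho's)-\Pi(s)\to0$. This difference is invariant under $s\mapsto\rho s$, so it vanishes identically.

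The continuous function $\Pi(e^y)$ thus has two incommensurable periods, and so equals a constant $\lambda>0$. Then $\mathsf{E}e^{-sX}\sim\lambda/s$ as $s\to\infty$. Karamata's Tauberian theorem (\cite{F71}, Section XIII.5) gives $F(x)\sim\lambda x$ as $x\downarrow0$, and Theorem 2 applies. \qed

\begin{thebibliography}{99}

\bibitem{ADMO26} Aleksi\'c, D.G., D\v{z}ami\'c, D., Milo\v{s}evi\'c, B. and Obradovi\'c, M., 2026. Extending an order-statistic characterization of the exponential distribution. arXiv:2607.13302.

\bibitem{AV13} Arnold, B.C. and Villase\~nor, J.A., 2013. Exponential characterizations motivated by the structure of order statistics in samples of size two. Statist. Probab. Lett. 83, 596--601.

\bibitem{CLS12} Casta\~no-Mart\'inez, A., L\'opez-Bl\'azquez, F. and Salamanca-Mi\~no, B., 2012. Random translations, contractions and dilations of order statistics and records. Statistics 46, 57--67.

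\bibitem{CY13} Chakraborty, S. and Yanev, G.P., 2013. Characterization of exponential distribution through equidistribution conditions for consecutive maxima. J. Statist. Appl. Probab. 2, 237--242.

\bibitem{CY17} Chakraborty, S. and Yanev, G.P., 2017. Characterizations of exponential distribution based on two-sided random shifts. arXiv:1701.00871.

\bibitem{F71} Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York.

\bibitem{GK78} Galambos, J. and Kotz, S., 1978. Characterizations of Probability Distributions. Lecture Notes in Math. 675, Springer, Berlin.

\bibitem{G73} Gupta, R.C., 1973. A characteristic property of the exponential distribution. Sankhy\=a Ser. B 35, 365--366.

\bibitem{KKM84} Kakosyan, A.V., Klebanov, L.B. and Melamed, J.A., 1984. Characterization of Distributions by the Method of Intensively Monotone Operators. Lecture Notes in Math. 1088, Springer, Berlin.

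\bibitem{KM71} Kato, T. and McLeod, J.B., 1971. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. Bull. Amer. Math. Soc. 77, 891--937.

\bibitem{MO16} Milo\v{s}evi\'c, B. and Obradovi\'c, M., 2014. Some characterizations of exponential distribution based on order statistics. arXiv:1412.5019.

\bibitem{WA04} Weso{\l}owski, J. and Ahsanullah, M., 2004. Switching order statistics through random power contractions. Aust. N. Z. J. Stat. 46, 297--303.

\bibitem{YC16} Yanev, G.P. and Chakraborty, S., 2016. A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima. Statist. Probab. Lett. 110, 94--102.

\end{thebibliography}

\end{document}
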